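# Second-Order Connection between the Maximum Principle and Dynamic Programming for Hamiltonians with a Commutative Curvature Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's theorem places the adjoint function of an optimal pair between the subdifferential and the superdifferential of the value function. We determine the next term of the expansion in the state. The problem is finite-dimensional with free endpoint and arbitrary control set. The dynamics and running cost are uniformly $C^{1,1}$ in the state on bounded sets, and the terminal cost is $C^2$. The maximized Hamiltonian need not be differentiable. We assume instead that its second-order difference quotients along the extremal converge weakly as measures in time, and that the atoms of the limit satisfy a commutation condition. Then, if the value function has a proximal subgradient, it has an exact second-order expansion, computed from a measure-driven Jacobi inclusion. When the limit is quadratic, the Hessian solves a Riccati–Stieltjes equation. The result applies to classes of saturated controls and of bang-bang controls, including some with infinitely many switchings. The commutation condition cannot be omitted. On singular arcs, we obtain only upper bounds in general.

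**Key Words.** Optimal control, maximum principle, dynamic programming, second-order superdifferential, Jacobi fields, Riccati equation, bang-bang control.

## 1. Introduction

Let $\Gamma\subset R^k$ be any nonempty set. For $(s,y)\in[0,1]\times R^d$, problem $C_{sy}$ is to minimize

$$J(s,y;u)=\int_s^1L(t,x(t),u(t))\,dt+h(x(1)),\qquad \dot x=f(t,x,u),\quad x(s)=y,\tag{1}$$

over the measurable functions $u:[s,1]\to\Gamma$. Its infimum is $V(s,y)$. Put

$$H^u(t,x,p)=-(p,f(t,x,u))-L(t,x,u),\qquad \mathcal H=\sup_{u\in\Gamma}H^u .$$

Each admissible pair has an adjoint function $p$, given by

$$\dot p(t)=H^{u(t)}_x(t,x(t),p(t)),\qquad p(1)=h_x(x(1)).\tag{2}$$

For an optimal pair $(\hat x,\hat u)$, we denote it by $\psi$. The maximum principle (MP) states that $\hat u(t)$ maximizes $H^u(t,\hat x(t),\psi(t))$ for a.e. $t$. Dynamic programming (DP) characterizes $V$ through the equation $-V_t+\mathcal H(t,x,V_x)=0$. Zhou (Ref. 1, Theorem 3.1) linked the two by proving

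$$D_x^-V(t,\hat x(t))\subset\{\psi(t)\}\subset D_x^+V(t,\hat x(t)),\qquad t\in[s,1].\tag{3}$$

Related first-order results, some allowing nonsmooth data and state constraints, are in Refs. 2–4.

Relation (3) has been carried to second order in two ways. The first keeps the control fixed and leads to a linear matrix equation (Refs. 5, 6). It allows general control sets, but gives only bounds, because it ignores the response of the optimal control to the initial state.

The second uses the Riccati equation of $\mathcal H$ (Refs. 7, 8). The result closest to ours is due to Cannarsa, Frankowska, and Scarinci (Ref. 8). If the Hamiltonian is $C^{2,1}$ near the extremal and $V$ has a proximal subgradient at the initial point, then $V$ is twice differentiable along the trajectory and its Hessian solves the Riccati equation. Such smoothness of $\mathcal H$ is typically lost when the control saturates or switches.

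Particular nonsmooth structures have their own theories, usually based on second-order sufficient conditions. See Ref. 9 for inequality constraints, Refs. 10–12 for finitely many simple switchings, and Ref. 13 for a double switching. Jacobi fields of general extremals, and their Morse index, are studied in Ref. 14.

This paper finds the exact second-order term of $V$ without assuming that $\mathcal H$ is differentiable or that the control has finitely many arcs. We require the second-order difference quotients of $\mathcal H$ along the extremal to converge only after integration in time. The limit, called the curvature, is a measure, and a simple switching appears as an atom. The curvature drives a Jacobi inclusion, whose solutions fill a cone $\Lambda(t)\subset R^{2d}$ at time $t$.

Suppose that (A1)–(A4) below hold, that the curvature exists on $[t,1]$ and its atoms satisfy a commutation condition, and that $V(t,\cdot)$ has a proximal subgradient at $\hat x(t)$. Theorem 3.2 then gives

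$$V(t,\hat x(t)+z)=V(t,\hat x(t))+(\psi(t),z)+\tfrac12\min\{(\pi,z):(z,\pi)\in\Lambda(t)\}+o(|z|^2).\tag{4}$$

For almost every initial state, the proximal subgradient exists at all times. Theorem 3.1 gives upper bounds without it. These bounds can also be applied to penalized Hamiltonians, and in that form they reach singular arcs.

Several ideas are borrowed. The use of proximal subgradients to exclude conjugate points, and their forward propagation, are in Ref. 8. Curvature terms concentrated on a switching set occur in Ref. 15. Commutativity plays a similar role for impulsive systems (Ref. 16). The approximation of singular problems by regular ones goes back to Ref. 17.

## 2. Maximum Principle, Dynamic Programming, and Curvature

The first three of our standing assumptions are those of Ref. 1.

- **(A1)** $f$ and $L$ are continuous, and the functions $(f,L)(\cdot,\cdot,u)$, $u\in\Gamma$, are equicontinuous.
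- **(A2)** $f$, $L$, and $h$ are of class $C^1$ in $x$.
- **(A3)** For some constant $K$, these three functions are $K$-Lipschitz in $x$ and bounded in norm by $K(1+|x|)$.
- **(A4)** $f_x$ and $L_x$ are Lipschitz in $x$ on bounded sets, uniformly in $(t,u)$, and $h\in C^2$.

Identify $u\in\Gamma$ with the function $(f,L)(\cdot,\cdot,u)$. Let $\mathcal U$ be the closed convex hull of these functions, for locally uniform convergence of the functions and their $x$-derivatives. By (A4), the derivatives are locally uniform limits of difference quotients, uniformly in $u$, and so are equicontinuous. Hence $\mathcal U$ is compact and metrizable. Its elements satisfy the same estimates as the data, $H^u$ is affine in $u\in\mathcal U$, and $\mathcal H=\max_{\mathcal U}H^u$. A *relaxed control* is a measurable function with values in $\mathcal U$.

**Theorem 2.1.** (Refs. 1, 18) The minimum of $J(t,x;\cdot)$ over relaxed controls is attained and equals $V(t,x)$. Every optimal pair, ordinary or relaxed, satisfies the MP and (3).

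From now on, fix an optimal pair $(\hat x,\hat u)$ of $C_{sy}$, and put $\lambda=(\hat x,\psi)$. Points of $R^{2d}$ are written $\zeta=(\xi,\pi)$, and $\nabla$ is the gradient in $R^{2d}$. Define

$$\Omega(\xi,\pi)=(-\pi,\xi),\qquad \Delta_\epsilon(t,z)=\frac{V(t,\hat x(t)+\epsilon z)-V(t,\hat x(t))-\epsilon(\psi(t),z)}{\epsilon^2}.$$

We write $a_\pm=\max(\pm a,0)$.

**Definition 2.1.** The set $D_x^{2,+}V(t,x)$ consists of the pairs $(q,Q)$, with $Q$ symmetric, such that

$$V(t,x+z)\le V(t,x)+(q,z)+\tfrac12(Qz,z)+o(|z|^2).$$

The reverse inequality defines $D_x^{2,-}V(t,x)$. The latter set is nonempty exactly when $V(t,\cdot)$ has a proximal subgradient at $x$.

**Definition 2.2.** A *penalty* is a jointly measurable function $c:[s,1]\times\mathcal U\to[0,\infty]$, convex and lower semicontinuous in $u$, with $c(r,\hat u(r))=0$. Given a penalty, set

$$G^u(r,\zeta)=H^u(r,\lambda(r)+\zeta)-c(r,u)-H^{\hat u(r)}(r,\lambda(r))-(\nabla H^{\hat u(r)}(r,\lambda(r)),\zeta),$$

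$$G=\max_{u\in\mathcal U}G^u,\qquad G_\epsilon(r,\zeta)=\epsilon^{-2}G(r,\epsilon\zeta),\qquad G^u_\epsilon(r,\zeta)=\epsilon^{-2}G^u(r,\epsilon\zeta).$$

The principal case is $c=0$, in which $G_\epsilon$ is the second-order difference quotient of $\mathcal H$.

By (A4), there is $C_0$ such that $\nabla G_\epsilon^u(r,\cdot)$ is $2C_0$-Lipschitz on $|\zeta|\le1/\epsilon$ whenever $c(r,u)<\infty$. The MP gives $G_\epsilon(r,0)=0$ a.e. On the same ball, the function

$$\bar G_\epsilon=G_\epsilon+C_0|\zeta|^2$$

is therefore convex and nonnegative. Let $\partial$ denote the generalized gradient in $\zeta$. Within that ball,

$$(g,w)\le G_\epsilon(r,\zeta+w)-G_\epsilon(r,\zeta)+C_0|w|^2,\qquad g\in\partial G_\epsilon(r,\zeta).\tag{5}$$

The maximizing elements of $\mathcal U$ form a convex set, and $\nabla G^u_\epsilon$ is affine in $u$. The rule for pointwise maxima (Ref. 19, Section 2.8) thus gives

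$$\partial G_\epsilon(r,\zeta)=\{\nabla G^u_\epsilon(r,\zeta):G^u_\epsilon(r,\zeta)=G_\epsilon(r,\zeta)\}.\tag{6}$$

**Lemma 2.1.** Let $u$ be a relaxed control on $[t,1]$, $t\ge s$, with state and adjoint function $(x,p)=\lambda+\zeta$.

(i) For $x(t)$ and $x'$ in a fixed bounded set, there is a constant $C_*$, independent of $t$ and $u$, such that

$$|J(t,x';u)-J(t,x(t);u)-(p(t),x'-x(t))|\le C_*|x'-x(t)|^2.\tag{7}$$

(ii) If $c(r,u(r))$ is integrable, then $\dot\zeta=\Omega\nabla G^{u}(r,\zeta)$, and

$$\begin{aligned}&J(t,x(t);u)+\int_t^1c(r,u)\,dr-V(t,\hat x(t))-(\psi(t),\xi(t))\\&\qquad=\tfrac12(\xi(t),\pi(t))+\int_t^1\big[\tfrac12(\zeta,\nabla G^u(r,\zeta))-G^u(r,\zeta)\big]dr+o(|\xi(1)|^2),\end{aligned}\tag{8}$$

where the remainder depends only on $h$ and $\xi(1)$.

**Proof.** (i) The gradient of $J(t,\cdot\,;u)$ at $x(t)$ is $p(t)$. By (A3), (A4), and Gronwall's inequality, it is locally Lipschitz in $x(t)$, uniformly in $t$ and $u$.

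(ii) The differential equation follows by subtracting the state and adjoint equations of the two pairs. Since $L=-H^u-(p,\dot x)$, the difference of the running costs, with the penalty included, is

$$-G^u-\frac d{dr}(\psi,\xi)-(\pi,\dot\xi).$$

Moreover,

$$-(\pi,\dot\xi)=\tfrac12(\zeta,\nabla G^u)-\tfrac12\frac d{dr}(\xi,\pi).$$

Integration gives (8) with the remainder

$$h(x(1))-h(\hat x(1))-(\psi(1),\xi(1))-\tfrac12(\xi(1),\pi(1)).$$

This is $o(|\xi(1)|^2)$, because $\pi(1)=h_x(x(1))-h_x(\hat x(1))$ and $h\in C^2$. □

Fix $t\in[s,1)$ and put $I=[t,1]$. A subspace $Z\subset R^{2d}$ is called *Lagrangian* if $\Omega Z=Z^\perp$.

**Definition 2.3.** The function $G$ has a *curvature* $\mu$ on $I$ if, for every $\zeta\in R^{2d}$, there is a finite signed measure $\mu(\cdot,\zeta)$ such that

$$\lim_{\epsilon\downarrow0}\int_I\chi(r)G_\epsilon(r,\zeta)\,dr=\int_I\chi(r)\,\mu(dr,\zeta)\qquad\text{for all }\chi\in C(I).$$

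The curvature is *commutative* if, for each $a\in I$, the function $\mu(\{a\},\cdot)$ vanishes on some Lagrangian subspace. When $c=0$, we speak of the curvature of $\mathcal H$.

Commutativity restricts only the atoms. It holds at an atom that depends on a single linear form in $\zeta$, since every hyperplane contains a Lagrangian subspace.

Suppose that the curvature exists. The measures $\bar\mu=\mu+C_0|\zeta|^2dr$ are nonnegative, and they are convex and positively homogeneous of degree two in $\zeta$. With $e_i$ the standard basis, put

$$m=dr+\sum_{i,\pm}\bar\mu(\cdot,\pm e_i).$$

Convexity gives $\bar\mu(\cdot,\zeta)\le2d|\zeta|^2m$. Taking Radon–Nikodym derivatives for rational $\zeta$ and extending by continuity, we obtain

$$\mu(dr,\zeta)=\kappa(r,\zeta)\,m(dr).$$

Here $\kappa$ is Borel in $r$ and positively homogeneous of degree two in $\zeta$. Also, $|\kappa|\le C|\zeta|^2$, and $\kappa+C_0|\zeta|^2$ is convex. In particular, $\kappa(r,\cdot)$ is Lipschitz on bounded sets, uniformly in $r$, and Euler's identity holds:

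$$(\theta,\zeta)=2\kappa(r,\zeta),\qquad\theta\in\partial\kappa(r,\zeta).\tag{9}$$

**Definition 2.4.** A *Jacobi field* is a function

$$\zeta(r)=\zeta(t)+\int_{[t,r)}\Omega\theta\,dm,\qquad r\in I,\tag{10}$$

with $\theta$ bounded and Borel, such that

$$\theta(r)\in\partial\kappa(r,\zeta(r))\quad m\text{-a.e.},\qquad \pi(1+)=h_{xx}(\hat x(1))\,\xi(1+).\tag{11}$$

The value $\zeta(r+)$ is obtained by integrating over $[t,r]$ in (10). The cone of initial values $\zeta(t)$ of Jacobi fields is denoted by $\Lambda(t)$.

These objects depend on $\mu$, and not on the measure $m$ used to represent it.

Call a nondegenerate closed subinterval of $I$ *regular* if none of its endpoints in $(t,1)$ is an atom of $m$. Since $\bar G_\epsilon\ge0$, on each such interval $I'$ we have

$$\int_{I'}G_\epsilon(r,\zeta)\,dr\to\mu(I',\zeta).$$

For $0<\delta<1$, a *$\delta$-partition* is a partition of $I$ into regular intervals $I_j=[t_{j-1},t_j]$, each containing a point $a_j$ with $m(I_j\setminus\{a_j\})\le\delta$. By compactness, every partition into sufficiently short regular intervals has this property.

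Write $m_j=m(I_j)$. Then $|I_j|\le\delta$ and $\sum m_j=m(I)$. The off-diagonal part of $I_j\times I_j$ has product measure at most $2\delta m_j$. Hence every function of the form (10) satisfies

$$\int_{I_j}|\zeta(r)-\zeta(t_{j-1})|\,dm\le2\|\theta\|_\infty\,\delta\,m_j.\tag{12}$$

**Lemma 2.2.** Suppose that $G$ has a commutative curvature on $I$, and put

$$\mathcal G_\epsilon^R(r)=\bigcup_{|\zeta|\le R}\partial G_\epsilon(r,\zeta).$$

There is a constant $C_1$ with the following property. Given $R\ge1$, a regular interval $I'$, and a $\delta$-partition, for all sufficiently small $\epsilon$ we have

$$\int_{I'}\max\{|g|:g\in\mathcal G^R_\epsilon(r)\}\,dr\le C_1R\,m(I'),\tag{13}$$

$$\int_{I_j}\!\int_{I_j}\max\{|(g,\Omega g')|:g\in\mathcal G^R_\epsilon(r),\ g'\in\mathcal G^R_\epsilon(r')\}\,dr\,dr'\le C_1R^2\sqrt\delta\,m_j.\tag{14}$$

**Proof.** The ball of radius $2R$ lies in the convex hull of the points $\pm2\sqrt{2d}\,Re_i$. For nonzero $g\in\mathcal G_\epsilon^R(r)$, inequality (5) with $w=Rg/|g|$ yields

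$$R|g|\le\sum_{i,\pm}\bar G_\epsilon(r,\pm2\sqrt{2d}\,Re_i)+2C_0R^2.$$

Integration and the convergence on regular intervals give (13).

Next, let $Z$ be a Lagrangian subspace on which $\mu(\{a_j\},\cdot)$ vanishes. Let $e\in Z$ be a unit vector, and put $A=R/\sqrt\delta$. Inequality (5) with $\zeta+w=Ae$ gives

$$A(g,e)\le R|g|+\bar G_\epsilon(r,Ae)+5C_0A^2.$$

We have $|I_j|\le\delta$ and

$$\bar\mu(I_j,Ae)=\bar\mu(I_j\setminus\{a_j\},Ae)\le2dA^2\delta.$$

Apply this to the vectors of an orthonormal basis of $Z$ and their negatives. With $Q$ the orthogonal projection onto $Z$, we obtain, for small $\epsilon$,

$$\int_{I_j}\max\{|Qg|:g\in\mathcal G_\epsilon^R(r)\}\,dr\le CR\sqrt\delta,$$

where $C$ depends only on $d$, $C_0$, and $m(I)$. Since $\Omega Z^\perp=Z$,

$$|(g,\Omega g')|\le|Qg|\,|g'|+|g|\,|Qg'|.$$

Together with (13), this proves (14) after enlarging $C_1$. □

We call the curvature *quadratic* if $\kappa(r,\zeta)=\frac12(M(r)\zeta,\zeta)$ for a symmetric matrix $M(r)$. Its $d\times d$ blocks are denoted by $M_{il}$.

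**Lemma 2.3.** Suppose that the curvature is commutative and quadratic. For each $\eta\in R^d$, there is exactly one Jacobi field with $\xi(1+)=\eta$. It has the form $(X(r)\eta,\Pi(r)\eta)$, and

$$|\eta|\le C(|X(r)\eta|+|\Pi(r)\eta|),\qquad r\in I.\tag{15}$$

Where $X$ is invertible, $P=\Pi X^{-1}$ is symmetric. If $X^{-1}$ exists and is bounded on $I$, then

$$dP=\big[M_{11}+M_{12}P(r)+P(r+)M_{21}+P(r+)M_{22}P(r)\big]dm,\qquad P(1+)=h_{xx}(\hat x(1)).\tag{16}$$

**Proof.** At an atom, $M$ is positive semidefinite and annihilates a Lagrangian subspace, so $M\Omega M=0$. The equation $d\zeta=\Omega M\zeta(r)\,dm$ is therefore equivalent to $d\zeta=\Omega M\zeta(r+)\,dm$. The first form is an explicit Volterra equation forward in time, and the second is one backward in time. Successive approximations give existence, uniqueness, and bounds in both directions, including (15).

For two Jacobi fields, the product rule gives

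$$d(\zeta,\Omega\zeta')=\big[(M\zeta(r),\zeta'(r+))-(\zeta(r),M\zeta'(r))\big]dm=0.$$

Since $(\zeta,\Omega\zeta')$ vanishes at $1+$, the matrix $P$ is symmetric. Finally, (16) follows from

$$dX=-(M_{21}X+M_{22}\Pi)\,dm,\qquad d\Pi=(M_{11}X+M_{12}\Pi)\,dm,$$

and the product rule $d\Pi=(dP)X(r)+P(r+)\,dX$. □

## 3. Main Results

We first show that every Jacobi field gives a second-order upper bound for $V$. We then show that, for $c=0$, the best of these bounds is exact. Below, $C_*$ is the constant in (7) for a bounded neighborhood of the optimal trajectory.

**Theorem 3.1.** Assume (A1)–(A4), and let $(\hat x,\hat u)$ be optimal for $C_{sy}$. Let $t\in[s,1)$, and let $c$ be a penalty for which $G$ has a commutative curvature on $[t,1]$. Then, for every $(\xi_0,\pi_0)\in\Lambda(t)$ and $z\in R^d$,

$$\limsup_{\epsilon\downarrow0,\ z'\to z}\Delta_\epsilon(t,z')\le\tfrac12(\xi_0,\pi_0)+(\pi_0,z-\xi_0)+C_*|z-\xi_0|^2.\tag{17}$$

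In particular, if the curvature is quadratic and $X(t)$ is invertible, then

$$\begin{aligned}D_x^{2,-}V(t,\hat x(t))&\subset\{(\psi(t),Q):Q\le P(t)\},\\ \{(\psi(t),Q):Q\ge P(t)\}&\subset D_x^{2,+}V(t,\hat x(t)).\end{aligned}\tag{18}$$

**Proof.** Let $\zeta$, with density $\theta$, be a Jacobi field starting at $(\xi_0,\pi_0)$, and put $R=2+\sup|\zeta|$. Take $\epsilon_n\downarrow0$ and $z_n\to z$, and write $G_n$ for $G_{\epsilon_n}$. Fix a $\delta$-partition with $\delta$ small. The estimates below hold for large $n$, and the constants in $O(\cdot)$ do not depend on $\delta$, $j$, or $n$.

*Step 1. Choice of the controls.* Put

$$\bar\zeta_j=\zeta(t_{j-1}),\qquad\theta_j=\int_{I_j}\theta\,dm,\qquad F_{jn}(\cdot)=\int_{I_j}G_n(r,\cdot)\,dr.$$

Integrating the subgradient inequality for $\kappa$ and using (12), we get

$$\mu(I_j,\bar\zeta_j+w)-\mu(I_j,\bar\zeta_j)-(\theta_j,w)\ge-C_0m_j|w|^2-O(\delta m_j),\qquad|w|\le1.$$

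By (13), the functions $F_{jn}$ are equi-Lipschitz on the ball of radius $R$. They therefore converge there uniformly to $\mu(I_j,\cdot)$. Let $w_{jn}$ minimize

$$F_{jn}(\bar\zeta_j+w)-(\theta_j,w)+(C_0+1)m_j|w|^2$$

over $|w|\le1$. Comparison with $w=0$ gives $w_{jn}=O(\sqrt\delta)$. Thus the minimum is interior, and

$$\theta_j-2(C_0+1)m_jw_{jn}\in\partial F_{jn}(\bar\zeta_j+w_{jn}).$$

Let $\omega_n$ be the step function equal to $\bar\zeta_j+w_{jn}$ on $I_j$. A generalized gradient of an integral is the integral of a measurable selection of generalized gradients (Ref. 19, Theorem 2.7.2). Hence there is a measurable $g_n(r)\in\partial G_n(r,\omega_n(r))$ with

$$\int_{I_j}g_n\,dr=\theta_j+O(\sqrt\delta\,m_j).\tag{19}$$

By (6) and measurable selection, there is a relaxed control $u_n$ such that

$$G_n^{u_n}(r,\omega_n)=G_n(r,\omega_n),\qquad\nabla G_n^{u_n}(r,\omega_n)=g_n\qquad\text{a.e.}\tag{20}$$

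The first equality also shows that $c(r,u_n(r))$ is bounded.

*Step 2. The trajectories.* Let $\lambda+\epsilon_n\zeta_n$ be the state and adjoint function of $u_n$ with terminal state $\hat x(1)+\epsilon_n\xi(1+)$. Then $\zeta_n(1)\to\zeta(1+)$ by (11). Set

$$\tilde\zeta_n(r)=\zeta(t)+\int_t^r\Omega g_n\,dr'.$$

Summing (19) gives

$$\tilde\zeta_n(t_{j-1})=\bar\zeta_j+O(\sqrt\delta),\qquad\tilde\zeta_n(1)=\zeta(1+)+O(\sqrt\delta).$$

By (13), $|\tilde\zeta_n-\omega_n|=O(\sqrt\delta+m_j)$ on $I_j$. Since $|I_j|\le\delta$, it follows that $\int_I|\tilde\zeta_n-\omega_n|\,dr=O(\sqrt\delta)$.

As long as $|\zeta_n|\le1/\epsilon_n$, (20) implies

$$|\dot\zeta_n-\Omega g_n|\le2C_0|\zeta_n-\omega_n|.$$

Gronwall's inequality, applied backward, gives $\|\zeta_n-\tilde\zeta_n\|_\infty=O(\sqrt\delta)$. In particular, $\zeta_n$ stays bounded and the restriction on $|\zeta_n|$ is never reached. We conclude that

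$$\zeta_n(t)=\zeta(t)+O(\sqrt\delta),\qquad\int_I|\zeta_n-\omega_n|\,dr=O(\sqrt\delta),\tag{21}$$

$$\zeta_n(r)-\omega_n(r)=\int_{t_{j-1}}^r\Omega g_n\,dr'+O(\sqrt\delta),\qquad r\in I_j.\tag{22}$$

*Step 3. The cost.* Let $E_n$ be the integral on the right of (8) for the control $u_n$, divided by $\epsilon_n^2$. Expand $G_n^{u_n}$ about $\omega_n$. By (20) and (21),

$$E_n=\int_I\big[\tfrac12(\omega_n,g_n)-G_n(r,\omega_n)\big]dr-\tfrac12\int_I(g_n,\zeta_n-\omega_n)\,dr+O(\sqrt\delta).$$

The second integral is $O(\sqrt\delta)$ by (22), (13), and (14). By (19) and (13), the part of the first integral over $I_j$ equals

$$\tfrac12(\bar\zeta_j,\theta_j)-\mu(I_j,\bar\zeta_j)+O(\sqrt\delta\,m_j).$$

This is $O(\sqrt\delta\,m_j)$ by (9) and (12). Thus $E_n=O(\sqrt\delta)$.

Since $V\le J$ and $c\ge0$, Lemma 2.1 now gives

$$\Delta_{\epsilon_n}(t,z_n)\le\tfrac12(\xi_n(t),\pi_n(t))+(\pi_n(t),z_n-\xi_n(t))+C_*|z_n-\xi_n(t)|^2+E_n+o(1).$$

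Letting $n\to\infty$ and then $\delta\to0$ proves (17).

For (18), take $(\xi_0,\pi_0)=(z,P(t)z)$. Compactness of the unit sphere shows that $(\psi(t),P(t))\in D_x^{2,+}V(t,\hat x(t))$, and both inclusions follow. □

The opposite inequality rests on the fact that nearby optimal extremals are described by Jacobi fields.

**Proposition 3.1.** Suppose that $\mathcal H$ has a commutative curvature on $I=[t,1]$. Let $0<\epsilon_n\to0$, and let $\lambda+\epsilon_n\zeta_n$ be the states and adjoint functions of optimal relaxed pairs on $I$. If $\zeta_n(t)\to(\xi_0,\pi_0)$, then

$$(\xi_0,\pi_0)\in\Lambda(t),\qquad\Delta_{\epsilon_n}(t,\xi_n(t))\to\tfrac12(\xi_0,\pi_0).$$

**Proof.** By the MP, (6), and Lemma 2.1, we have $\dot\zeta_n=\Omega g_n$ with $g_n(r)\in\partial G_n(r,\zeta_n(r))$.

*Step 1. The sequence is uniformly bounded.* Put

$$\rho=1+\sup_n|\zeta_n(t)|,\qquad C_2=2C_1+C_0+1,\qquad R=1+\rho\,e^{C_2m(I)}.$$

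For a $\delta$-partition and $r\in I_j$, let

$$\beta_n(r)=\max_{|w|\le1}|G_n(r,\zeta_n(r)+w)-G_n(r,\zeta_n(t_{j-1})+w)|.$$

Until the bound is established, stop all integrals at the first time when $|\zeta_n|=R-1$. By the mean value theorem, each difference defining $\beta_n(r)$ has the form $(g,\int_{t_{j-1}}^r\Omega g_n\,dr')$ with $g\in\mathcal G_{\epsilon_n}^R(r)$. So (14) gives, for large $n$,

$$\int_{I_j}\beta_n\,dr\le C_1R^2\sqrt\delta\,m_j.\tag{23}$$

By (5),

$$|g_n(r)|\le\max_{|w|\le1}\big[G_n(r,\zeta_n(t_{j-1})+w)-G_n(r,\zeta_n(t_{j-1}))\big]+2\beta_n(r)+C_0.$$

Choose $\delta$ with $2C_1R^2\sqrt\delta\le1$. Estimate the maximum by (13), with an integer radius between $1+|\zeta_n(t_{j-1})|$ and twice that number. Only finitely many radii occur, so for large $n$,

$$\int_{I_j}|g_n|\,dr\le C_2(1+|\zeta_n(t_{j-1})|)\,m_j.$$

Induction on $j$ yields

$$1+|\zeta_n|\le\rho\prod_j(1+C_2m_j)\le R-1.$$

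The stopping level is therefore never reached. Consequently, (23) holds without stopping, for every $\delta$-partition and all large $n$.

*Step 2. The limit is a Jacobi field.* By (13), a subsequence of the measures $g_n\,dr$ converges weakly to $\theta\,dm$, with $\theta$ bounded, and the integrals over regular intervals converge. Define $\zeta$ by (10), with $\zeta(t)=(\xi_0,\pi_0)$. Then $\zeta_n(t_{j-1})\to\zeta(t_{j-1})$ and $\zeta_n(1)\to\zeta(1+)$. The terminal condition in (11) follows from (2).

For $|w|\le1$, estimates (23), (13), and (12) give

$$\limsup_n\Big|\int_{I_j}G_n(r,\zeta_n+w)\,dr-\int_{I_j}\kappa(r,\zeta+w)\,dm\Big|\le C\sqrt\delta\,m_j.$$

Any regular interval $I'$ is a union of intervals of some $\delta$-partition. Summing and letting $\delta\to0$, we find

$$\int_{I'}G_n(r,\zeta_n+w)\,dr\to\int_{I'}\kappa(r,\zeta+w)\,dm.\tag{24}$$

We may now pass to the limit in (5). Since $dr\le m$,

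$$\int_{I'}(\theta,w)\,dm\le\int_{I'}\big[\kappa(r,\zeta+w)-\kappa(r,\zeta)+C_0|w|^2\big]dm.$$

As $I'$ is arbitrary, the integrands obey the same inequality $m$-a.e. This holds simultaneously for rational $w$, and then for all $|w|\le1$ by continuity. Hence $\theta\in\partial\kappa(r,\zeta)$ $m$-a.e., and $(\xi_0,\pi_0)\in\Lambda(t)$.

*Step 3. The cost.* By (14),

$$\int_{I_j}(\zeta_n(r)-\zeta_n(t_{j-1}),g_n(r))\,dr=O(\sqrt\delta\,m_j).$$

Using (12) and letting $\delta\to0$ again, we get

$$\int_I(\zeta_n,g_n)\,dr\to\int_I(\zeta,\theta)\,dm.$$

With (24) and (9), this shows that the integral on the right of (8) is $o(\epsilon_n^2)$. The controls are optimal and $c=0$, so (8) gives the asserted limit along the subsequence. The same argument applies to any subsequence, so the whole sequence converges. □

**Theorem 3.2.** Assume (A1)–(A4), and let $(\hat x,\hat u)$ be optimal for $C_{sy}$. Let $t\in[s,1)$, and suppose that $\mathcal H$ has a commutative curvature on $[t,1]$. Then the following are equivalent:

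(a) $D_x^{2,-}V(t,\hat x(t))\ne\emptyset$;

(b) $D_x^-V(t,\hat x(t))\ne\emptyset$, and $\Lambda(t)$ contains no vector $(0,\pi)$ with $\pi\ne0$;

(c) the minimum

$$W(t,z)=\tfrac12\min\{(\pi,z):(z,\pi)\in\Lambda(t)\}$$

exists for every $z$, is continuous in $z$, and the expansion (4) holds.

**Proof.** Assume (a). Then $D_x^-V(t,\hat x(t))\neq\emptyset$, and (3) gives $\liminf_{\epsilon\downarrow0}\Delta_\epsilon(t,z)\ge-C|z|^2$. If $(0,\pi)\in\Lambda(t)$, then (17) with $z=-\alpha\pi$ yields

$$-C\alpha^2|\pi|^2\le-\alpha|\pi|^2+C_*\alpha^2|\pi|^2.$$

For small $\alpha>0$, this forces $\pi=0$. Thus (b) holds.

Assume (b). We claim that there is $C$ such that, for all small $z$, the adjoint function $p$ of every optimal relaxed pair starting from $(t,\hat x(t)+z)$ satisfies

$$|p(t)-\psi(t)|\le C|z|.\tag{25}$$

Otherwise, there are $z_n\to0$ and such adjoint functions $p_n$ with

$$\epsilon_n=|p_n(t)-\psi(t)|>n|z_n|.$$

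The sequence $p_n(t)$ is bounded by (A3). By (7), each of its limit points belongs to $D_x^+V(t,\hat x(t))$. That set equals $\{\psi(t)\}$, because the subdifferential is nonempty. Hence $\epsilon_n\to0$. Proposition 3.1, applied to a subsequence, gives $(0,\pi)\in\Lambda(t)$ with $|\pi|=1$. This contradicts (b) and proves (25).

Now take any $\epsilon_n\downarrow0$ and $z_n\to z$, and choose optimal relaxed pairs starting from $\hat x(t)+\epsilon_nz_n$. By (25) and Proposition 3.1, every subsequence has a further subsequence along which

$$\Delta_{\epsilon_n}(t,z_n)\to\tfrac12(\pi,z)\qquad\text{for some }(z,\pi)\in\Lambda(t).$$

By (17), this limit is at most $\frac12(\pi',z)$ for every $(z,\pi')\in\Lambda(t)$. So the minimum exists, and $\Delta_{\epsilon_n}(t,z_n)\to W(t,z)$. Since the sequences were arbitrary, $W(t,\cdot)$ is continuous and the convergence is uniform on the unit sphere. As $W(t,\cdot)$ is positively homogeneous of degree two, (4) follows.

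Finally, (c) gives $W(t,z)\ge-C|z|^2$, and hence (a). □

**Corollary 3.1.** Assume (A1)–(A4).

(i) For almost every $y$, condition (a) holds at $t=s$. If it holds at one time on an optimal trajectory, it holds at all later times.

(ii) Suppose that (a) holds at $t$ and that $\mathcal H$ has a commutative curvature on $[t,1]$. Then (4) holds at $t$ and at every $r\in(t,1)$ that is not an atom.

(iii) If that curvature is also quadratic, then $P=\Pi X^{-1}$ exists on all of $[t,1]$ and solves (16). At the times named in (ii), $W(r,z)=\frac12(P(r)z,z)$, and both inclusions in (18) are equalities.

**Proof.** (i) By (7), $V(s,\cdot)$ is locally semiconcave, so the first assertion follows from Alexandrov's theorem. Suppose that (a) holds at $t$, and let $r>t$. For $x'$ near $\hat x(r)$, let $x(\cdot)$ be the trajectory of $\hat u$ with $x(r)=x'$. The optimality principle, (a), and (7) give

$$V(r,x')-J(r,x';\hat u)\ge V(t,x(t))-J(t,x(t);\hat u)\ge-C|x'-\hat x(r)|^2.$$

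Using (7) once more, we obtain, for small $z$ and uniformly in $r\in[t,1]$,

$$|V(r,\hat x(r)+z)-V(r,\hat x(r))-(\psi(r),z)|\le C|z|^2.\tag{26}$$

(ii) If $r$ is not an atom, the curvature on $[r,1]$ is the restriction of $\mu$. Apply Theorem 3.2.

(iii) At the times in (ii), condition (b) and (15) show that $X(r)$ is invertible. Thus $\Lambda(r)$ is the graph of $P(r)$, which gives the formula for $W$ and the equalities in (18). By (26), these symmetric matrices are uniformly bounded. Then (15) gives $|\eta|\le C|X(r)\eta|$ at these times, and hence at all times by left continuity. Lemma 2.3 yields (16). □

We next give conditions under which the curvature exists, and compute it.

**Proposition 3.2.**

(i) Suppose that $G(r,\zeta)\le\gamma(r)|\zeta|^2$ on a fixed ball about the origin, with $\gamma$ integrable. Suppose also that $\lim_{\epsilon\downarrow0}G_\epsilon(r,\zeta)$ exists for a.e. $r$ and every $\zeta$. Then $G$ has a curvature without atoms, which is therefore commutative.

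(ii) Suppose that $\mathcal H=H_0+\sum_{i=1}^l|H_i|$ near the extremal, where the $H_i$ are continuous together with their first and second derivatives in $(x,p)$. For $i\ge1$, put

$$\sigma_i(r)=H_i(r,\lambda(r)),\qquad v_i(r)=\nabla H_i(r,\lambda(r)).$$

Assume that $\sigma_i\ne0$ a.e., and that the one-sided local times

$$\ell_i^\pm=\lim_{\epsilon\downarrow0}\epsilon^{-1}1_{\{0<\pm\sigma_i<\epsilon\}}\,dr$$

exist as weak limits of measures on $I$. Then $\mathcal H$ has the curvature

$$\mu(dr,\zeta)=\tfrac12(S(r)\zeta,\zeta)\,dr+\sum_{i=1}^l\big[(v_i,\zeta)_-^2\,\ell_i^+(dr)+(v_i,\zeta)_+^2\,\ell_i^-(dr)\big],\tag{27}$$

where $S=\nabla^2H_0+\sum_i(\operatorname{sgn}\sigma_i)\nabla^2H_i$ along the extremal. This curvature is commutative if $(v_i(a),\Omega v_j(a))=0$ at every common atom $a$ of $\ell_i^++\ell_i^-$ and $\ell_j^++\ell_j^-$.

**Proof.** Part (i) follows from dominated convergence.

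For (ii), $\mathcal H$ is differentiable at $\lambda(r)$ for a.e. $r$, and its gradient there equals $\nabla H^{\hat u(r)}$. The smooth function $H_0+\sum(\operatorname{sgn}\sigma_i)H_i$ contributes the first term of (27).

Write $H_i(r,\lambda+\epsilon\zeta)=\sigma_i+\epsilon b$, so that $b\to(v_i,\zeta)$ uniformly in $r$. On $\{\sigma_i>0\}$, the remaining contribution of $H_i$ to $G_\epsilon$ is

$$2\epsilon^{-2}(\epsilon b_--\sigma_i)_+=2\int_0^{b_-}\alpha\,(\epsilon\alpha)^{-1}1_{\{0<\sigma_i<\epsilon\alpha\}}\,d\alpha.$$

For constant $b$, this converges weakly to $b_-^2\ell_i^+$. The expression is monotone in $b$. The general case therefore follows by bracketing the continuous function $(v_i,\zeta)$ between step functions whose jumps avoid the atoms. The set $\{\sigma_i<0\}$ is treated in the same way.

Under the last hypothesis, the vectors $v_i(a)$ contributing to an atom lie in a common Lagrangian subspace. The atom vanishes on its orthogonal complement, which is also Lagrangian. □

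**Remark 3.1.** Part (i) includes Hamiltonians that are $C^2$ near the extremal, for which (16) is the usual Riccati equation.

It also includes saturated controls. Let $\Gamma$ be a polytope, $f=f_0+Fu$, and $L=L_0+|u|^2/2$, with coefficients of class $C^2$ in $x$. Then

$$\mathcal H=-(p,f_0)-L_0+\phi(-F^Tp),$$

where $\nabla\phi$ is the projection onto $\Gamma$. This projection is piecewise affine, so $\nabla\mathcal H$ is locally Lipschitz and directionally differentiable. Part (i) thus applies to every optimal pair, with no strict complementarity assumption. For almost every initial state, (4) holds at every time in $[s,1)$.

**Remark 3.2.** Part (ii) applies to control-affine problems with box constraints and sufficiently smooth coefficients. Suppose that each $\sigma_i$ has finitely many zeros, with nonzero one-sided derivatives at each. Then the local times exist on every interval $[t,1]$. An interior zero $a$ at which $\sigma_i$ is differentiable contributes the atom $(v_i(a),\zeta)^2/|\dot\sigma_i(a)|$. If no two switching functions vanish together, Theorem 3.2 applies at every $t<1$, including the switching times.

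**Remark 3.3.** Theorem 3.1 applies to every ordinary optimal pair when the data are $C^2$ in $x$. Let $u_1,\dots,u_l$ be controls satisfying the maximum condition along $\lambda$, and let $N>0$. Define $c(r,u)$ as the least value of $|\alpha|^2/(2N)$ over the representations in $\mathcal U$

$$u=\hat u(r)+\sum_i\alpha_i(u_i(r)-\hat u(r)),\qquad\alpha_i\ge0,\quad\sum_i\alpha_i\le1,$$

and as $+\infty$ if there is none. For small $\zeta$,

$$G=G^{\hat u}+\frac N2\sum_i\big[(H^{u_i}-H^{\hat u})(r,\lambda+\zeta)\big]_+^2,$$

so Proposition 3.2(i) applies. For $l=0$, we have $M_{22}=0$ and recover the known bound given by the linear matrix equation. On singular arcs, taking $l>0$ can improve that bound; see Example 3.3.

In the examples, quadratic costs are modified outside a large ball so that (A3) holds.

**Example 3.1.** Let

$$\dot x=u,\qquad|u|\le1,\qquad L=b(t)u,\qquad h=x^2/2,$$

where $b$ is continuous, nonzero a.e., and has one-sided local times $\ell^\pm$ on $I=[t,1]$. Take $\hat u=-\operatorname{sgn}b$, with the initial state chosen so that $\hat x(1)=0$. This pair is optimal and $\psi=0$. Condition (a) holds by convexity. Here $\mathcal H=|p+b|$, and Theorem 3.2 gives

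$$W(t,z)=\frac{z_+^2}{2(1+2\ell^-(I))}+\frac{z_-^2}{2(1+2\ell^+(I))}.$$

The linear matrix equation gives only $W\le z^2/2$.

For $b(r)=r-1/2$, the Hessian is $1/3$ before the switching and $1$ after it. At the switching time, $W=z_+^2/2+z_-^2/6$.

For a typical Brownian path $b$ starting at zero, the control switches infinitely often, and $\ell^+=\ell^-$ is the Brownian local time. The Hessian is then a continuous, nonconstant, singular function of time. It therefore solves no ordinary Riccati equation with integrable coefficients.

**Example 3.2.** Commutativity cannot be dropped from Theorem 3.2. Put $\tau=t-1/2$, and let

$$\dot x=u_1,\qquad\Gamma=[0,1]^2,\qquad h=0,\qquad L=(\tau-\tfrac12\tau_-)u_1+(\tau+\tfrac12\tau_-+\tfrac12x)u_2.$$

Take $(s,y)=(0,-1/2)$, with $\hat u=(1,1)$ for $\tau<0$ and $\hat u=(0,0)$ for $\tau>0$. Then $\hat x=-\tau_-$ and $\psi=\tau_-/2$. For the initial state $y+z$ and the control $u=\hat u+\nu$, integration by parts gives

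$$J(0,y+z;u)-J(0,y;\hat u)-\psi(0)z=\int_0^1\big[\tau(\nu_1+\nu_2)+\tfrac12\nu_2(x-\hat x)\big]dt.$$

Optimal controls exist. Along any extremal, the coefficients of $u_1$ and $u_2$ in $-H^u$ increase at rate at least $1/2$. So each optimal component passes from $1$ to $0$ at most once, say at $\tau=a$ and $\tau=b$. The integral then equals

$$\tfrac12(a^2+b^2+bz+E),\qquad E=\int_0^1\nu_2(t)\int_0^t\nu_1\,dr\,dt.$$

Here $E=ab$ if $a\le0\le b$. In all other cases $E\ge0$, and $E=0$ when $a=0$. Minimizing over $(a,b)$ shows that $\hat u$ is optimal and that, for small $z$,

$$V(0,y+z)=V(0,y)+\psi(0)z-z_+^2/8-z_-^2/6.$$

Thus (a) holds. By (27), the curvature is the quadratic atom $\pi^2/2+\xi^2/8$ at $t=1/2$, which vanishes on no line. Relations (10) and (11) give $\Lambda(0)=\{\pi=-\xi/4\}$, and hence the prediction $W=-z^2/8$. This is false for $z<0$.

**Example 3.3.** Let

$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad|u|\le1,\qquad L=x_1^2/2,\qquad h=x_2^2/2.$$

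The zero pair is optimal and singular. Because of the term $|p_1|$, the Hamiltonian has no curvature.

With the penalty $u^2/(2N)$, Theorem 3.1 gives an upper bound $\frac12(P_N(t)z,z)$. This is the value of the unconstrained linear-quadratic problem with that added cost. For $t<1$, it decreases to $z_2^2/(2(2-t))$ as $N\to\infty$, since $x_1$ can approximate any constant in $L^2$. The Cauchy–Schwarz inequality shows that the same quantity is a lower bound for $V(t,z)$ near zero.

Hence the Hessian is $\operatorname{diag}(0,1/(2-t))$, and the penalized bounds recover it in the limit. The linear matrix equation does not, since its $(1,1)$ entry is positive.

## 4. Conclusions

Under (A1)–(A4), the inclusions (3) can be sharpened to the identity (4) whenever the maximized Hamiltonian has a commutative curvature and the value function has a proximal subgradient. The adjoint function gives the first-order term, and the Jacobi inclusion gives the second. The regularity required of $\mathcal H$ is that of its time integrals, so smooth, saturated, and switching extremals are treated by one argument.

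The results have three limitations. On singular arcs, the curvature of $\mathcal H$ generally fails to exist, and we have proved only the upper bounds of Theorem 3.1. At noncommuting simultaneous switchings, formula (4) can fail, as Example 3.2 shows. Finally, the conclusions are pointwise and concern parametrized control systems; they do not include the results of Ref. 8 on general differential inclusions or on $C^2$ regularity in a neighborhood of the trajectory.
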